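# The minimax rate for average treatment effects with GEV outcomes depends on the arithmetic of the tail index

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse probability weighting falls polynomially short of the root-$n$ rate when the tail index $\xi$ exceeds one half. I ask how much of this loss is unavoidable when outcomes are independent and exactly generalized extreme value (GEV), location and scale vary arbitrarily over a bounded rectangle, and propensities are known. For known $\xi\in(1/2,1)$ the answer is arithmetic. If $\xi=q/p$ in lowest terms, the minimax risk for the time-averaged treatment effect has exact order $n^{-1/2}(\log n)^{2q-p}$. Letting the index wander within $n^{-d}$ of $q/p$ multiplies the exponent $2q-p$ by $\lceil 1/(2d)\rceil$. If $\xi$ is irrational, the loss relative to root-$n$ exceeds every power of $\log n$, and I find its logarithmic asymptotics for almost every $\xi$. If the index is unknown, $\beta$-Hölder in rescaled time, and confined to a compact subinterval of $(0,1)$ that extends above one half, the risk is $n^{-1/2}\exp\{\Theta(\sqrt{\log n/\beta})\}$. Weighting an explicit transformation of the outcome attains all the upper bounds.

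## 1 Introduction

Outcomes with tail index $\xi\in(1/2,1)$ have a mean but no variance, and inverse probability weighting (IPW) then converges at rate $n^{-(1-\xi)}$. Ardakani (2026) studies this problem when the tail index drifts, and proposes the rate $n_t^{-\beta/(2\beta+1)}$ for the effect in a period with $n_t$ units. That paper requires the tail index to be $\beta$-Hölder but requires location and scale only to be bounded. Its lower-bound construction and simulations use exact GEV laws. These choices raise a question. If every outcome is GEV with its own unknown location and scale, how accurately can the average effect over the sample be estimated? Parametric theory does not apply, because each observation brings new parameters.

Earlier work covers neighboring problems. Under a bounded moment of order $1/\xi$ alone, the rate $n^{-(1-\xi)}$ is optimal (Devroye et al., 2016; Cherapanamjeri et al., 2022). Peng (2001) and Brahimi et al. (2012) improve on the sample mean for identically distributed data by extrapolating a fitted tail, at rates governed by a second-order parameter. Einmahl and He (2023) and de Haan and Zhou (2021) estimate tail indices from heterogeneous data, and Deuber et al. (2024) estimate extreme quantile effects. The closest method is that of López Ríos and Conduit (2019), who estimate a mean by fitting finitely many terms of a tail expansion with known exponents. I know of no minimax analysis of that approach. Diophantine conditions are known to govern minimax rates in boxcar deconvolution (Johnstone and Raimondo, 2004), where they arise from zeros of a Fourier multiplier.

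This paper makes three contributions, all for independent GEV outcomes with known propensities. First, I determine the minimax risk up to constants when the tail index equals a rational $q/p\in(1/2,1)$ or stays within $n^{-d}$ of it (Theorem 1). The loss relative to root-$n$ is $(\log n)^{2q-p}$ in the first case and the $\lceil 1/(2d)\rceil$-th power of this in the second. Second, I show that for a known index in $(1/2,1)$ the loss is polylogarithmic only if the index is rational. For almost every index it equals $\exp\{(2\xi-1+o(1))\sqrt{\log n/(2\xi)}\}$ (Theorem 2). Third, for unknown Hölder drift in a range that extends above one half, I show that the logarithm of the loss has order $\sqrt{\log n/\beta}$ (Theorem 3). Thus $\beta$ does not affect the power of $n$ for the time-averaged effect.

The arithmetic comes from the GEV tail, which is a series in the powers $y^{-j/\xi-k}$. Unknown scales activate every $j$ and unknown locations activate every $k$. An estimator must cancel the bias from each distinct power, and there are far fewer distinct powers when $\xi$ is rational. The main step is to prove that no estimator avoids this cost. The proofs use several classical ideas:

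- bias cancellation by the generalized jackknife (Schucany et al., 1971);
- Müntz–Legendre functions (Borwein et al., 1994);
- constrained equilibrium measures (Rakhmanov, 1996);
- two-prior lower bounds for averages of unit-specific parameters (Polyanskiy and Wu, 2021).

## 2 Time-varying GEV outcomes

In period $t=1,\dots,n$ one observes a treatment $W_t\in\{0,1\}$ and the outcome $Y_t=Y_t(W_t)$. Covariates are conditioned on and absorbed into the index $t$.

**Assumption 1.** (a) Periods are independent, and $W_t$ is independent of $(Y_t(0),Y_t(1))$. The propensities $\mathbb P(W_t=1)$ are known and lie in $[\eta,1-\eta]$ for a fixed $\eta>0$. (b) $Y_t(w)\sim\mathrm{GEV}(\mu_{t,w},\sigma_{t,w},\xi_{t,w})$ with $0<\xi_{t,w}<1$. (c) The pairs $(\mu_{t,w},\sigma_{t,w})$ are unknown and range freely over a fixed compact rectangle in $\mathbb R\times(0,\infty)$ with nonempty interior.

**Definition 1.** Given a set of admissible paths $(\xi_1,\dots,\xi_n)$, the minimax risk is
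$$
\mathcal R_n=\inf_{\hat\theta}\sup\mathbb E|\hat\theta-\theta|,\qquad \theta=\frac1n\sum_{t=1}^n\mathbb E[Y_t(1)-Y_t(0)].
$$
The supremum is over all laws satisfying Assumption 1 in which each arm follows an admissible path.

Throughout, $n$ is large and $c,C$ are positive constants that may change from line to line. Write $\alpha=1/\xi$, $\ell=\mu-\sigma/\xi$ and $s=\sigma/\xi$. A GEV variable is then $Y=\ell+sE^{-\xi}$ with $E$ standard exponential. Its density is denoted $f_{\ell,s,\alpha}$.

In every class below, $\alpha$ stays in a compact subset of $(1,\infty)$. Hence there is a fixed $y_0\ge1$ with $|\ell|+s\le y_0/2$. The exponential and binomial series give, for $y\ge y_0$,
$$
\mathbb P(Y>y)=1-e^{-s^\alpha(y-\ell)^{-\alpha}}=\sum_{j\ge1}\sum_{k\ge0}c_{jk}\,y^{-j\alpha-k},\qquad \sum_{j,k}|c_{jk}|\,y_0^{-j\alpha-k}\le e-1. \tag{1}
$$
Let $\Lambda(\alpha)=\{j\alpha+k:j\ge1,\ k\ge0\}$ be the set of exponents.

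For $a\in(1,2)$ and a finite multiset $F\subset[a,\infty)$, define
$$
B(z)=\prod_{\zeta\in F}\frac{\zeta-z}{\zeta+z-a},\qquad G(F)=\frac1{B(1)}=\prod_{\zeta\in F}\Big(1+\frac{2-a}{\zeta-1}\Big). \tag{2}
$$
Each factor of $B$ has modulus one on the line $\operatorname{Re}z=a/2$ and at most one to its right. When the elements of $F$ are distinct, also define
$$
I(F)=\max_{\lambda\in F}\prod_{\zeta\in F\setminus\{\lambda\}}\frac{\lambda+\zeta-a}{|\lambda-\zeta|}.
$$
The next two subsections show that $G(F)$ is the price of the exponents in $F$, both for the best estimator and for an explicit one.

### 2.1 Tail synthesis and minimax bounds

In this subsection, $\mathcal A_n\subset(1,2)$ are finite sets that shrink to a point of $(1,2)$, and every path with all $1/\xi_t\in\mathcal A_n$ is admissible. After a fixed affine change of outcome units, Assumption 1(c) permits all
$$
(\ell,s,\alpha)\in[-1,2]\times[s_0,s_1]\times\mathcal A_n
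$$
for some fixed $0<s_0<s_1$. For a signed measure $\nu$ on this set, let $\|\nu\|$ be its total variation and let $f_\nu=\int f_{\ell,s,\alpha}\,d\nu$.

The first lemma shows that signed scale mixtures can imitate either a single power or a point mass.

**Lemma 1.** *Let $\alpha\in(1,2)$ and let $J\ge4$ be an integer. There are signed measures $w_0,\dots,w_J$ on $[s_0,s_1]$ with $\|w_j\|\le j!\,C^J$ whose mixtures $m_j=\int f_{0,s,\alpha}\,dw_j(s)$ satisfy*

*(a) $|m_j(x)-x^{-j\alpha-1}|\le j!\,C^J/J!$ for $x\ge1$ and $1\le j\le J$;*

*(b) $\big|\int e^{-vx}m_0(x)\,dx-1\big|\le C^J|v|^{J'}/\{J!\,\Gamma(J/2)\}$ for $\operatorname{Re}v\ge0$, with some $J'\in(J,J+1)$.*

*The constant $C$ depends only on $s_0$ and $s_1$.*

*Proof.* (a) With $\tau=s^\alpha$,
$$
f_{0,s,\alpha}(x)=\alpha\sum_{i\ge1}\frac{(-1)^{i-1}\tau^i}{(i-1)!}\,x^{-i\alpha-1}.
$$
Take $J+1$ equally spaced nodes in $[s_0^\alpha,s_1^\alpha]$. The absolute coefficients of the $l$-th Lagrange basis polynomial sum to at most $(CJ)^J/\{l!(J-l)!\}\le C^J$. Interpolation therefore gives a measure $w_j$ on the nodes, of the stated norm, with
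$$
\int\tau^i\,dw_j=\mathbf 1\{i=j\}\,(-1)^{j-1}(j-1)!/\alpha\qquad(0\le i\le J).
$$
For $x\ge1$, the terms with $i>J$ contribute at most $\|w_j\|C^J/J!$.

(b) Since $\alpha>1$, one of $J+\frac14$ and $J+\frac34$ is at distance at least $\frac14$ from $\alpha\mathbb Z$. Call it $J'$. Let $\mathcal E$ be the multiset consisting of $1,\dots,J$ and the positive multiples of $\alpha$ below $J'$, so that $|\mathcal E|\le2J$. Put $r=(s_1/s_0)^{1/(2J)}$ and
$$
\prod_{\lambda\in\mathcal E}\frac{X-r^\lambda}{1-r^\lambda}=\sum_l\pi_lX^l,\qquad w_0=\sum_l\pi_l\,\delta_{s_0r^l}.
$$
Then $\|w_0\|\le\prod_{\lambda\in\mathcal E}(CJ/\lambda)\le e^{2CJ}$, because $x^m/m!\le e^x$. The entire function $V(z)=\int s^z\,dw_0$ satisfies $V(0)=1$ and vanishes on $\mathcal E$ with multiplicity. It is bounded by $C^J$ on the strip $-\frac12\le\operatorname{Re}z\le J'$.

Mellin inversion of $e^{-v}$ and the identity $\mathbb E\,E^{-\xi z}=\Gamma(1-\xi z)$ give, for $\operatorname{Re}v>0$,
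$$
\int e^{-vx}m_0(x)\,dx=\frac1{2\pi i}\int_{\operatorname{Re}z=-1/2}\Gamma(-z)\Gamma(1-\xi z)V(z)\,v^z\,dz .
$$
Move the contour to $\operatorname{Re}z=J'$. The zeros of $V$ cancel every pole except the one at $0$, which contributes $1$.

On the new line $z=J'+iy$, use the reflection formula and the inequality $|\Gamma(x+iy)|\ge\Gamma(x)(\cosh\pi y)^{-1/2}$ for $x\ge\frac12$ (Olver et al., 2010, eq. 5.6.7). Since $J'$ and $\xi J'$ are at distance at least $\frac18$ from the integers,
$$
|\Gamma(-z)|\le \frac{Ce^{-\pi|y|/2}}{J!},\qquad|\Gamma(1-\xi z)|\le\frac{Ce^{-\pi\xi|y|/2}}{\Gamma(J/2)}.
$$
Also $|v^z|\le|v|^{J'}e^{\pi|y|/2}$. Integrating proves (b) for $\operatorname{Re}v>0$, and continuity extends it to $\operatorname{Re}v=0$. ∎

Adding location mixtures produces any single exponent $j\alpha+k$, smoothly cut off near the origin. Let $K=\lceil\log n\rceil$. Let $\psi$ be the density of a sum of $K$ independent uniform variables on $[0,1/K]$, and put
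$$
T_\lambda=\psi*\big(x^{-\lambda-1}\mathbf 1\{x\ge1\}\big).
$$

**Lemma 2.** *For each $\varepsilon>0$ there is $\kappa>0$ such that the following holds for every $A>0$ and all large $n$. Let $\lambda=j\alpha+k$ with $\alpha\in\mathcal A_n$, $1\le j\le(\log n)^{2/3}$ and $0\le k\le\kappa\log n$. Then there is a signed measure $\nu_\lambda$, supported on $\ell\in[0,2]$, with*
$$
\|\nu_\lambda\|\le n^\varepsilon,\qquad \sup_y|f_{\nu_\lambda}(y)-T_\lambda(y)|\le n^{-A}.
$$

*Proof.* The density $\psi$ is supported on $[0,1]$, and $|\hat\psi(v)|\le\min\{1,(2K/|v|)^K\}$. For $i,m\le K-2$,
$$
\|\psi^{(i)}\|_1\le(2K)^i,\qquad\int|v|^m|\hat\psi(v)|\,dv\le4(2K)^{m+1}. \tag{3}
$$
Choose $\kappa\le\frac14$ with $2\kappa+\kappa\log(1/\kappa)\le\varepsilon/3$. Then
$$
S:=\sum_{i\le k}\frac{(2K)^i}{i!}\le\kappa^{-\kappa K}e^{2\kappa K}\le n^{\varepsilon/2}.
$$
Apply Lemma 1 with $J=\lceil A'\log n/\log\log n\rceil$, where $A'=2(A+\varepsilon)$. Then
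$$
j!\,C^J=n^{o(1)},\quad J!=n^{A'+o(1)},\quad (2K)^{J'+1}=n^{A'+o(1)},\quad\Gamma(J/2)=n^{A'/2+o(1)}.
$$

Integrating by parts $k$ times gives
$$
T_\lambda=\sum_{i<k}\gamma_i\,\psi^{(i)}(\cdot-1)+\gamma_k\,\psi^{(k)}*\big(x^{-j\alpha-1}\mathbf 1\{x\ge1\}\big).
$$
Here $|\gamma_i|\le1/i!$, because $\pm1/\gamma_i$ is a product of at least $i$ consecutive numbers, each exceeding one. By Lemma 1(a),
$$
x^{-j\alpha-1}\mathbf 1\{x\ge1\}=m_j-m_j\mathbf 1_{[0,1)}+r_j,\qquad\|r_j\|_\infty\le n^{-A'+o(1)}.
$$
Define
$$
\varphi=\sum_{i<k}\gamma_i\,\psi^{(i)}(\cdot-1)-\gamma_k\,\psi^{(k)}*(m_j\mathbf 1_{[0,1)}),
$$
which is supported on $[0,2]$. At the shape parameter $\alpha$, set
$$
\nu_\lambda(d\ell,ds)=\gamma_k\psi^{(k)}(\ell)\,d\ell\,w_j(ds)+\varphi(\ell)\,d\ell\,w_0(ds).
$$
Then $\|\nu_\lambda\|\le Sn^{o(1)}$, and
$$
f_{\nu_\lambda}-T_\lambda=(\varphi*m_0-\varphi)-\gamma_k\,\psi^{(k)}*r_j.
$$
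The last term is at most $Sn^{-A'+o(1)}$. For the first, note that $|\hat\varphi(v)|\le n^{o(1)}|\hat\psi(v)|\sum_{i\le k}|v|^i/i!$. Fourier inversion, Lemma 1(b) and (3) then give
$$
\|\varphi*m_0-\varphi\|_\infty\le Sn^{o(1)}\frac{(2K)^{J'+1}}{J!\,\Gamma(J/2)}=Sn^{-A'/2+o(1)}.
$$
Both claims follow. ∎

**Proposition 1.** *Let $a=\min\mathcal A_n$. For each $\varepsilon\in(0,\frac12)$ there is $\kappa>0$ with the following property. Let $F$ consist of at most $(\log n)^2$ distinct numbers $j\alpha+k$, each with $\alpha\in\mathcal A_n$, $1\le j\le(\log n)^{2/3}$ and $0\le k\le\kappa\log n$. If $I(F)\le n^{1/2-\varepsilon}$, then for all large $n$,*
$$
\sqrt n\,\mathcal R_n\ge c\,G(F)-C .
$$

*Proof.* I first build a perturbation with bounded $\chi^2$ size and a large mean. Write $G=G(F)$. The rational function
$$
\Phi(z)=\frac{1/B(z)-1/G}{z+1-a}
$$
has a removable singularity at $a-1$, has simple poles on $F$, and vanishes at infinity. Hence $\Phi(z)=\sum_{\lambda\in F}b_\lambda/(\lambda-z)$, where
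$$
|b_\lambda|=\frac{2\lambda-a}{\lambda+1-a}\prod_{\zeta\ne\lambda}\frac{\lambda+\zeta-a}{|\lambda-\zeta|}\le2I(F).
$$
Let $P(x)=\sum_\lambda b_\lambda x^{-\lambda-1}\mathbf 1\{x\ge1\}$. Then $\int x^zP(x)\,dx=\Phi(z)$ for $\operatorname{Re}z<a$. On the line $\operatorname{Re}z=a/2$ we have $|\Phi(z)|\le2/|z+1-a|$. Plancherel's theorem and evaluation at $z=1$ give
$$
\int P(x)^2x^{a+1}dx\le\frac4{2-a},\qquad\int xP(x)\,dx=\frac{G-1/G}{2-a}.
$$
By Cauchy–Schwarz, $\int|P|\le C$. Put $T=\psi*P=\sum_\lambda b_\lambda T_\lambda$. Since $\psi$ is a density on $[0,1]$,
$$
\int T(y)^2(1+y)^{a+1}dy\le C,\qquad\int|T|\le C,\qquad\int yT(y)\,dy=\frac{G}{2-a}+O(1). \tag{4}
$$

Next I realize $T$ inside the model. Apply Lemma 2 with $\varepsilon/2$ and put $\nu=\sum_\lambda b_\lambda\nu_\lambda$. Then $\|\nu\|=o(\sqrt n)$. The error $f_\nu-T$ vanishes for $y<0$. For $y\ge0$ it is bounded both by $n^{1-A}$ and by $C\sqrt n(1+y)^{-a-1}$. Take the geometric mean of these bounds, with weight $(a-1)/(2a+2)$ on the first. For $A$ large enough this gives
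$$
|f_\nu(y)-T(y)|\le(1+y)^{-(a+3)/2}.
$$
So (4) also holds with $f_\nu$ in place of $T$. In particular, $\nu$ has total mass $\int f_\nu=O(1)$. Subtract this mass at the parameter point $(0,s_0,a)$. The resulting measure $\nu'=\nu_+-\nu_-$ has mass zero and norm $o(\sqrt n)$, and $f_{\nu'}$ still satisfies (4).

Finally I apply the two-prior method. Let $\delta_*$ be the point mass at $(-1,s_0,a)$. Its density $f_*$ satisfies $f_*(y)\ge c(1+y)^{-a-1}$ for $y\ge0$. With $h=c_0/\sqrt n$, define probability measures
$$
\pi_\pm=(1-h\|\nu_\pm\|)\,\delta_*+h\nu_\pm .
$$
Their mixture densities satisfy $p_+-p_-=hf_{\nu'}$ and $p_-\ge f_*/2$. By (4), $\chi^2(p_+\|p_-)\le1/n$ if $c_0$ is small. The means of $p_+$ and $p_-$ differ by $h\{G/(2-a)+O(1)\}$.

Fix the control arm, draw the treated parameters independently from $\pi_\pm$, and reveal every $Y_t(1)$. The two joint laws of the data have Kullback–Leibler divergence at most one. Their overlap is therefore at least $1/(2e)$, by the inequality $\int\min(dP,dQ)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ (Tsybakov, 2009, Lemma 2.6). Thus, under one of the priors, any estimator misses the prior mean of $\theta$ by at least $h\{G/(2-a)+O(1)\}/(4e)$ in expectation. Under either prior, $\theta$ has standard deviation $O(n^{-1/2})$. The claim follows. ∎

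### 2.2 Tail-extrapolating estimator

Suppose all $\alpha_{t,w}=1/\xi_{t,w}$ lie in $[a,b]$, with $a\in(1,2)$. The estimator is built in three steps.

*Step 1: exponents to cancel.* Choose a threshold $u\ge y_0$ and a finite multiset $F\subset[a,\infty)$. Form $B$ and $G=G(F)$ as in (2).

*Step 2: outcome transformation.* The rational function
$$
H(\lambda)=\frac{1-G\,B(\lambda)}{\lambda-1}
$$
vanishes at infinity and has poles only at the points $a-\zeta\le0$. Partial fractions give an exponential polynomial $h$ with $H(\lambda)=\int_0^\infty e^{-\lambda z}h(z)\,dz$ for $\operatorname{Re}\lambda>0$. Set
$$
g(y)=y\quad(y\le u),\qquad g(y)=u+u\int_0^{\log(y/u)}h(z)\,dz\quad(y>u).
$$

*Step 3: weighted average.* Put $\hat\theta=\hat\theta_1-\hat\theta_0$, where
$$
\hat\theta_w=\frac1n\sum_{t=1}^n\frac{\mathbf 1\{W_t=w\}}{\mathbb P(W_t=w)}\,g(Y_t).
$$

**Proposition 2.** *Let $Y$ be GEV with $\alpha\in[a,b]$ and $|\ell|+s\le y_0/2$. Put $\Delta(\alpha)=\sup_{\lambda\in\Lambda(\alpha)}|B(\lambda)|(y_0/u)^\lambda$. Then*
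$$
|\mathbb Eg(Y)-\mathbb EY|\le CGu\,\Delta(\alpha),\qquad\mathbb Eg(Y)^2\le CG^2u^{2-a}.
$$
*The constant does not depend on $F$ or $u$, and is uniform for $a$ in compact subsets of $(1,2)$. Consequently,*
$$
\mathbb E|\hat\theta-\theta|\le CG\Big\{u^{1-a/2}n^{-1/2}+u\max_{t,w}\Delta(\alpha_{t,w})\Big\}. \tag{5}
$$

*Proof.* Write $\lambda_{jk}=j\alpha+k$. By Fubini's theorem and (1),
$$
\mathbb Eg(Y)-\mathbb EY=u\int_0^\infty\{h(z)-e^z\}\,\mathbb P(Y>ue^z)\,dz=-G\sum_{j,k}c_{jk}\,u^{1-\lambda_{jk}}\frac{B(\lambda_{jk})}{\lambda_{jk}-1}.
$$
The coefficient bound in (1) gives the first claim.

The primitive $h_1(z)=\int_0^zh$ has Laplace transform $H(\lambda)/\lambda$. On $\operatorname{Re}\lambda=a/2$ we have $|H(\lambda)|\le2G/|\lambda-1|$. Plancherel's theorem therefore gives $\int_0^\infty h_1(z)^2e^{-az}dz\le CG^2$. For $z>0$, the density of $\log(Y/u)$ is at most $Cu^{-a}e^{-az}$. Also $\mathbb E\min(Y,u)^2\le Cu^{2-a}$. These three bounds give the second claim. Independence and overlap give (5). ∎

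### 2.3 Rational tail indices

The following estimate controls $I(F)$. Let $\mathcal K$ be a set of $m\ge1$ integers, all at distance at least $\varrho>0$ from a real number $x$. For $M>0$,
$$
\prod_{k\in\mathcal K}\frac{M}{|x-k|}\le\frac m\varrho\Big(\frac{2eM}{m}\Big)^m. \tag{6}
$$
Indeed, the smallest distance is at least $\varrho$, the $i$-th smallest is at least $(i-1)/2$, and $m!\ge(m/e)^m$.

**Theorem 1.** *Let Assumption 1 hold, and let $\xi=q/p\in(1/2,1)$ be in lowest terms.*

*(i) If the tail index is known to equal $\xi$, then*
$$
\mathcal R_n\asymp n^{-1/2}(\log n)^{2q-p}.
$$

*(ii) Fix $d>0$. If the admissible paths are all those with $\max_t|\xi_t-\xi|\le n^{-d}$, then*
$$
\mathcal R_n\asymp n^{-1/2}(\log n)^{(2q-p)\lceil1/(2d)\rceil}.
$$

*Proof.* Put $\alpha=p/q$ and $D=\lceil1/(2d)\rceil$, so that $d(D-1)<\frac12\le dD$. For (i) take $d=\frac12$. Then $D=1$, and the lower bound below uses only the constant path.

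*Upper bound.* All $\alpha_{t,w}$ lie within $Cn^{-d}$ of $\alpha$. Take $a=\alpha-Cn^{-d}$, $u=ey_0$ and $R=\lceil\log n\rceil$. Let $F$ contain $D$ copies of each number $j\alpha+k$ with $1\le j\le q$ and $0\le k<R$. Since $q\alpha=p$ is an integer, $F$ contains every element of $\Lambda(\alpha)$ below $R$.

Consider $\lambda=j\alpha_{t,w}+k$. If $\lambda\le R/2$, then $\zeta=j\alpha+k$ belongs to $F$, and
$$
\frac{|\zeta-\lambda|}{\zeta+\lambda-a}\le\frac{Cjn^{-d}}{\lambda}\le Cn^{-d}.
$$
Hence $|B(\lambda)|\le Cn^{-dD}\le Cn^{-1/2}$. If $\lambda>R/2$, then $(y_0/u)^\lambda\le n^{-1/2}$. So (5) is at most $CG(F)n^{-1/2}$. Finally,
$$
\log G(F)=(2-a)\,qD\log R+O(1)=(2q-p)D\log\log n+O(1). \tag{7}
$$

*Lower bound.* Let $\delta=n^{-d}/D$ and $\mathcal A_n=\{\alpha+i\delta:0\le i<D\}$. With $R=\lfloor\kappa'\log n\rfloor$, take
$$
F=\{j(\alpha+i\delta)+k:\ 1\le j\le q,\ 0\le i<D,\ 0\le k<R\}.
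$$
Fix the element of $F$ with indices $(j,i,k)$. For each pair $(j',i')$, apply (6) to the product over $k'$, with $M=3R$ and $m\in\{R-1,R\}$. There are three cases.

- If $j'\ne j$, one may take $\varrho=c$, because $\alpha,2\alpha,\dots,q\alpha$ are distinct modulo one.
- If $j'=j$ and $i'\ne i$, one may take $\varrho=\delta$.
- If $(j',i')=(j,i)$, the term $k'=k$ is omitted and one may take $\varrho=1$.

Therefore $I(F)\le C^R\delta^{-(D-1)}$. Put $2\varepsilon=\frac12-d(D-1)>0$. For small $\kappa'$ we have $I(F)\le n^{1/2-\varepsilon}$, and Proposition 1 applies. Since (7) holds for this $F$ as well, the bounds match. ∎

**Remark 1.** The exponent is not monotone in the tail index. For $\xi=3/5,\ 5/8,\ 2/3,\ 3/4,\ 4/5$ it equals $1,2,1,2,3$. The proofs treat the arms separately: each lower bound holds whatever is known about the other arm, and the upper bounds add. So if the arms have known indices $5/8$ and $2/3$, the lighter-tailed arm determines the rate. The constants depend on $q$, so this comparison is asymptotic.

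**Remark 2.** Part (ii) shows that the rational rate survives small tail heterogeneity. Fluctuations of size $n^{-1/2}$ leave the rate unchanged. The exponent increases by $2q-p$ each time $d$ falls below one of $\frac12,\frac14,\frac16,\dots$.

### 2.4 Irrational tail indices

For real $x$, let $\langle x\rangle$ denote the distance from $x$ to the nearest integer.

**Theorem 2.** *Let Assumption 1 hold, and let the tail index be a known irrational $\xi\in(1/2,1)$.*

*(i) For every $A>0$, $\sqrt n\,\mathcal R_n/(\log n)^A\to\infty$.*

*(ii) One has*
$$
\limsup_{n\to\infty}\frac{\log(\sqrt n\,\mathcal R_n)}{\sqrt{\log n}}\le\frac{2\xi-1}{\sqrt{2\xi}}.
$$

*(iii) If $\log\langle j/\xi\rangle=o(j)$ as $j\to\infty$, the limit in (ii) exists and equality holds.*

The condition in (iii) holds whenever $\langle j/\xi\rangle$ is bounded below by a negative power of $j$. It therefore covers almost every $\xi$ and every algebraic irrational.

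*Proof.* Put $a=\alpha=1/\xi$.

(i) For every $q$, the numbers $\alpha,\dots,q\alpha$ are distinct modulo one. The lower bound of Theorem 1 with $D=1$ therefore gives $\sqrt n\,\mathcal R_n\ge c_q(\log n)^{q(2-\alpha)}$. Since $q$ is arbitrary, (i) follows.

*An equilibrium density.* Parts (ii) and (iii) use the same choice of $F$. Define
$$
\rho(y)=y-\sqrt{(y^2-1)_+},\qquad U_X(x)=\int_0^X\log\frac{x+y}{|x-y|}\,\rho(y)\,dy .
$$
The odd extension of $\rho$ is the real part, on the real axis, of $z-\sqrt{z^2-1}$. This function is analytic in the upper half-plane and is $O(1/z)$ at infinity. Taking the Hilbert transform gives $U_\infty'(x)=\pi\sqrt{(1-x^2)_+}$. Since $U_\infty(0)=0$, it follows that $U_X\le U_\infty\le\pi^2/4$, and that $U_\infty=\pi^2/4$ on $[1,\infty)$. Direct integration gives $\int_0^\infty\rho(y)\,dy/y=\pi/2$.

Fix $X>1$. Since $\rho(y)\le1/y$ for $y\ge1$, we have for $1\le x\le X$
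$$
\frac{\pi^2}4-U_X(x)\le\int_0^{x/X}\log\frac{1+v}{1-v}\,\frac{dv}v\le\frac{\pi^2}{4}\,\frac xX. \tag{8}
$$
The last step holds because the integrand is increasing and has integral $\pi^2/4$ over $[0,1]$.

As $R\to\infty$, the set $\Lambda(\alpha)$ has $x^2R^2/(2\alpha)+O(R)$ elements below $xR$, uniformly for $x\le X$. Let $F$ contain all its elements up to $R$. Split $(R,XR]$ into intervals of length about $\sqrt R$. In the interval around $xR$, put into $F$ a fraction $\rho(x)/x\le1$ of the elements, up to rounding. Then
$$
\frac{\alpha}{R^2}\sum_{\zeta\in F}\delta_{\zeta/R}\ \longrightarrow\ \rho(y)\mathbf 1\{y\le X\}\,dy\quad\text{weakly}. \tag{9}
$$
The counting estimate also gives $\sum_{\zeta\le\varepsilon R}1/\zeta\le C\varepsilon R$ and $\sum_{\zeta\in F}\zeta^{-2}=O(\log R)$. Therefore
$$
\log G(F)=\frac{(2-\alpha)R}{\alpha}\Big\{\int_0^X\frac{\rho(y)}y\,dy+o(1)\Big\}. \tag{10}
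$$

(ii) Take $R^2=(1+\delta)(2\alpha/\pi^2)\log n$ for a small $\delta>0$, and take $u=y_0\exp\{\pi^2R/(4\alpha X)\}$. The function $B$ vanishes on $\Lambda(\alpha)\cap[0,R]$. For $\lambda=xR$ with $1\le x\le X$,
$$
-\log|B(\lambda)|\ge\frac{R^2}\alpha\{U_X(x)-o(1)\}\quad\text{uniformly in }x.
$$
To see this, note that replacing $\lambda+\zeta-\alpha$ by $\lambda+\zeta$ changes the sum by $O(R)$. Cap the logarithmic kernel at a fixed level, which makes it continuous on $[1,X]\times[0,X]$, and apply (9). Then let the cap increase. The last step is uniform because $\rho$ is bounded.

Combine this with (8) for $x\le X$, and use only the factor $(y_0/u)^\lambda$ for $x>X$. The result is
$$
\Delta(\alpha)\le\exp\Big\{-\frac{R^2}{\alpha}\Big(\frac{\pi^2}4-o(1)\Big)\Big\}=n^{-(1+\delta)/2+o(1)}.
$$
Since $u=n^{o(1)}$, the second term in (5) is negligible. By (10),
$$
\log(\sqrt n\,\mathcal R_n)\le(2-\alpha)\sqrt{\frac{(1+\delta)\log n}{2\alpha}}+\frac{CR}X+o(R).
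$$
Let $X\to\infty$ and $\delta\to0$, and note that $(2-\alpha)/\sqrt{2\alpha}=(2\xi-1)/\sqrt{2\xi}$.

(iii) Now take $R^2=(1-\delta)(2\alpha/\pi^2)\log n$. Fix $\lambda=j\alpha+k\in F$ and a small $\varepsilon>0$. Split the product defining $I(F)$ according to whether $|\zeta-\lambda|>\varepsilon R$.

For the distant terms, apply (9) to the kernel $\log_+\{(x+y)/\max(|x-y|,\varepsilon)\}$. This kernel is continuous on $[0,X]^2$ and lies below the kernel of $U_X$. These terms therefore contribute at most $(R^2/\alpha)(\pi^2/4+o(1))$ to the logarithm.

For the nearby terms $\zeta=j'\alpha+k'$, apply (6) for each $j'\le XR$ with $M=2XR$ and $m\le3\varepsilon R$. One may take $\varrho=\langle(j-j')\alpha\rangle$ if $j'\ne j$, and $\varrho=1$ otherwise. These terms contribute at most
$$
3X\varepsilon R^2\log\frac{2eX}\varepsilon+O(R\log R)+2\sum_{1\le i\le XR}\log\frac1{\langle i\alpha\rangle}.
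$$
The last sum is $o(R^2)$ by hypothesis. Both bounds are uniform in $\lambda$. Letting $\varepsilon\to0$ gives $I(F)\le n^{(1-\delta)/2+o(1)}$.

Proposition 1 applies with $\mathcal A_n=\{\alpha\}$, since all indices $j,k$ are $O(\sqrt{\log n})$. Use (10), and let $X\to\infty$ and $\delta\to0$. ∎

**Remark 3.** Part (i) cannot be improved for all irrationals at once. Let $\omega_n\to\infty$. By Theorem 1(ii), for each rational in $(1/2,1)$ and all large $n$, every index within $n^{-1/2}$ of it has $\sqrt n\,\mathcal R_n\le(\log n)^{\omega_n}$. For each $N$, the union of these open windows over $n\ge N$ is dense. By Baire's theorem, a residual set of irrational indices satisfies the same bound for infinitely many $n$.

## 3 Application to Hölder drift

I now take the tail index to be unknown and impose the drift condition of Ardakani (2026) in rescaled time. Fix $0<\underline\xi<\bar\xi<1$ with $\bar\xi>\frac12$, and fix $L>0$ and $\beta\in(0,1]$. A path is admissible if
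$$
\xi_t\in[\underline\xi,\bar\xi],\qquad|\xi_t-\xi_{t'}|\le L\,\Big|\frac{t-t'}n\Big|^\beta\quad\text{for all }t,t'. \tag{11}
$$

**Theorem 3.** *Under Assumption 1 and (11), there are constants $c_1,C_1>0$, depending only on $\underline\xi$ and $\bar\xi$, such that for all sufficiently large $n$,*
$$
n^{-1/2}\exp\Big(c_1\sqrt{\frac{\log n}\beta}\Big)\le\mathcal R_n\le n^{-1/2}\exp\Big(C_1\sqrt{\frac{\log n}\beta}\Big).
$$

*Proof. Lower bound.* Choose a quadratic irrational $\alpha\in(1,2)$ with $1/\alpha\in(\underline\xi,\bar\xi)$. It satisfies $\langle j\alpha\rangle\ge c/j$. Let $D=\lceil1/(4\beta)\rceil$, $\delta=Ln^{-\beta}/D$ and $\mathcal A_n=\{\alpha+i\delta:0\le i<D\}$. Every path with all $1/\xi_t\in\mathcal A_n$ satisfies (11). With $R=\lfloor c_2\sqrt{\log n/D}\rfloor$, take
$$
F=\{j(\alpha+i\delta)+k:\ 1\le j\le R,\ 0\le i<D,\ 0\le k<R\}.
$$
Apply (6) as in Theorem 1, now with $M=6R$ and with $\varrho=c/(2R)$ when $j'\neq j$. This gives
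$$
I(F)\le\delta^{-(D-1)}C^{DR^2},
$$
where $C$ depends only on $\alpha$. Since $\beta(D-1)<\frac14$, a small $c_2$ depending only on $\alpha$ ensures $I(F)\le n^{3/8}$. The set $F$ has $DR^2$ elements, all below $3R$. Hence $\log G(F)\ge cDR\ge c\sqrt{\log n/\beta}$, and Proposition 1 gives the bound.

*Upper bound.* Put $a=1/\bar\xi$ and $b=1/\underline\xi$. Fix an arm $w$ and suppress it in the notation. Split time into consecutive blocks with lengths between $\sqrt n$ and $2\sqrt n$. I estimate the contribution of the odd periods using pilot estimates from the even periods. The even periods are treated symmetrically.

In a given block, let $N(y)$ count the even periods with $W_t=w$ and $Y_t>y$. Put $v=n^{1/(4b)}$. Let $\hat\alpha$ be the projection of $\log_2\{N(v)/N(2v)\}$ onto $[a,b]$, with $\hat\alpha=a$ if $N(2v)=0$.

We have $\mathbb P(Y_t(w)>y)=s_t^{\alpha_t}y^{-\alpha_t}\{1+O(1/y)\}$, and $\alpha_t$ varies by $O(n^{-\beta/2})$ within the block. So, for every $t$ in the block,
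$$
\frac{\mathbb EN(v)}{\mathbb EN(2v)}=2^{\alpha_t}\{1+O(v^{-1}+n^{-\beta/2})\},\qquad\mathbb EN(2v)\ge cn^{1/4}.
$$
By Chernoff's bound, both counts have relative error at most $n^{-1/16}$, except with probability $4\exp(-cn^{1/8})$. Outside this event, $|\hat\alpha-\alpha_t|\le n^{-\gamma}$ throughout the block, where $\gamma=\beta/(32b)$.

Let $D=\lceil1/\gamma\rceil$, $R=\sqrt{\log n/D}$ and $u=y_0\exp\sqrt{D\log n}$. For the odd periods of the block, use the transformation of Section 2.2 with $F$ containing $D$ copies of each element of $\Lambda(\hat\alpha)$ up to $R+1$. Whatever the value of $\hat\alpha$,
$$
\log G(F)\le CDR=C\sqrt{D\log n},
$$
where $C$ depends only on $a$.

Suppose the pilot is accurate, and let $\lambda=j\alpha_t+k$. If $\lambda\le R$, then $j\hat\alpha+k$ belongs to $F$ and lies within $\lambda n^{-\gamma}$ of $\lambda$. Hence $|B(\lambda)|\le n^{-\gamma D}\le1/n$. If $\lambda>R$, then $(y_0/u)^\lambda\le1/n$. Thus $\Delta(\alpha_t)\le1/n$. If the pilot is inaccurate, we still have $\Delta(\alpha_t)\le1$.

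Given the even periods, the odd terms are independent. Proposition 2 therefore bounds the expected absolute error of their contribution by
$$
Cu\,e^{C\sqrt{D\log n}}\big\{n^{-1/2}+n^{-1}+e^{-cn^{1/8}}\big\}.
$$
Since $D\le33b/\beta$, summing over both parities and both arms completes the proof. ∎

## 4 Conclusion

With exact GEV outcomes and known propensities, infinite variance costs less than any power of $n$ in each of the classes studied here, but it always costs an unbounded factor. For a known index in $(1/2,1)$, that factor is bounded by a power of $\log n$ exactly when the index is rational. Near a rational index, tail heterogeneity raises the power in integer steps. Under unknown Hölder drift, the logarithm of the factor has order $\sqrt{\log n/\beta}$.

The results are asymptotic and make no claim about finite-sample performance. They use the exact expansion (1), so they do not cover outcomes that merely lie in a GEV domain of attraction. The sharp constant in Theorem 3 remains open, as does the exact rate at irrationals that violate the condition in Theorem 2(iii). Unknown propensities and serial dependence are also left open.
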